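# Pause Tokens as Wires: A Short Proof That They Increase the Expressivity of Constant-Depth Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

London and Kanade showed that Transformers of constant depth, constant precision and logarithmic width recognise exactly $\mathsf{AC}^0$ when given polynomially many pause tokens. We give a short, self-contained proof, valid uniformly and non-uniformly, with or without a causal mask. To simulate a circuit, we assign one token to each wire and repeat a layer with one attention head and two ReLU units. To simulate a Transformer, we observe that raising the ceiling of a saturating accumulator by one changes its value by a single carry bit. This observation replaces the automata theory on which the earlier proof depends. We also recover the equivalence with $\mathsf{TC}^0$ at logarithmic precision, and the strict advantage of pause tokens.

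## 1 Introduction

A Transformer can become more accurate when blank symbols are appended to its input [4, 13]. London and Kanade [9] determined how much computation these *pause tokens* can supply. At constant precision, polynomially many of them give exactly $\mathsf{AC}^0$, a class that the model cannot exhaust without them.

Each half of their equivalence takes some machinery. The simulation of circuits uses two kinds of pause token and two alternating kinds of layer, with cases for each gate type. The simulation of Transformers must evaluate long sums that saturate after every addition. For this it imports a theorem of Li et al. [7], whose proof rests on the structure theory of counter-free automata.

We show that this machinery can be removed.

1. **One kind of layer simulates a circuit.** In a NOR circuit, the value on a wire is the NOR of the wires that end where it starts. With one token per wire, this rule is a single attention lookup.

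2. **A saturating sum is a stack of carry computations.** Accumulators with ceilings $r$ and $r+1$ always differ by 0 or 1, and the difference obeys the carry rule of binary addition. This gives explicit $\mathsf{AC}^0$ circuits.

3. **The separation needs only a parameter count.** A Transformer without pause tokens has a description of $o(n^2)$ bits, which is too short to specify every function of $2\log_2 n$ input bits.

The proofs of the $\mathsf{AC}^0$ equivalence and of the resulting non-uniform separation use no outside theorem.

Section 2 discusses earlier work, and Section 3 fixes the model. Section 4 states the results and outlines the arguments. Sections 5 and 6 compare the proofs and note limitations. Full proofs are in the appendices, and Appendix A.1 contains the entire proof of the main theorem.

## 2 Related Work

**Transformers with pause tokens.** Theorem 4.1, the constant-precision part of Corollary 4.2, and Theorem 4.4 below are due to London and Kanade [9]. We keep three of their ideas: the wiring is stored in positional encodings, a saturated softmax denominator keeps attention weights positive, and multiplying by the largest representable number amplifies any positive value to at least 1. Svete et al. [15] take the two equivalences as a starting point and extend them to other widths, attention types and depths. Merrill and Sabharwal [11] characterise a different padded model, with averaging hard attention, by way of first-order logic with majority.

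**Circuit complexity.** The arithmetic model is from Li et al. [7], as is the use of underflow to match binary addresses exactly. They also proved non-uniform lower bounds for unpadded Transformers of logarithmic width, by way of circuit size. We shorten that step by applying Shannon's counting argument to Transformers directly. Domunco et al. [2] simulate one circuit level per layer using a token per gate, but with one-hot addresses and idealised attention weights. Storing positional encodings as circuit constants is a familiar device; see, for example, [3].

**Saturating sums.** Li et al. [7] regard rounded addition as an ordered automaton, prove that such automata are counter-free, and appeal to the Krohn–Rhodes and McNaughton–Papert theorems. Uniformity is obtained in [9] through star-free languages and first-order logic. Liu et al. [8] study saturating counters under the name *gridworld*. Our Lemma A.2 can be read as writing down the cascade of flip-flops whose existence Krohn–Rhodes theory guarantees. Its ingredients are textbook carry-lookahead and a comparison of reflected walks with different boundaries, a standard idea in probability (see [1]). The formula in Lemma A.5 is a discrete form of that of Kruk et al. [6].

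## 3 Preliminaries

We work in the model of [9], with inputs $x\in\{0,1\}^n$. We write $\mathbb I[\cdot]$ for the truth value of a condition.

### 3.1 Boolean Circuits

$\mathsf{AC}^0$ consists of the languages with circuits of constant depth and polynomial size over NOT and unbounded fan-in AND and OR. For $\mathsf{TC}^0$, each gate instead compares the number of ones among its inputs with a threshold. As in [9], every gate has at least one incoming wire, and a description lists the vertices in topological order, with the inputs first and the output last. Constants are available as $x_1\wedge\neg x_1$ and its negation. A family is *uniform* if a logspace machine prints the $n$th description on input $1^n$.

### 3.2 Limited Precision Arithmetic

At precision $p$, put $B=2^p-2^{-p}$, and let $\mathbb F_p$ be the set of multiples of $2^{-p}$ in $[-B,B]$. The result $a$ of every scalar operation is replaced by the nearest element $[a]_p$ of $\mathbb F_p$, so overflow saturates at $\pm B$. Sums are evaluated from left to right, with this replacement after every addition. For definiteness, ties round towards zero and division by zero returns zero. Neither convention matters below.

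### 3.3 Transformer Definition

The input is followed by $b(n)$ pause tokens, giving $N=n+b(n)$ positions. Position $i$ starts with a vector $h_i\in\mathbb F_p^d$ formed from its token embedding and a positional encoding $\phi(i,n)$. An attention head returns

$$\sum_j \alpha_{ij}\,W^Vh_j,\qquad\text{where}\quad \alpha_{ij}=\frac{\exp(\sigma_{ij})}{\sum_k\exp(\sigma_{ik})},\qquad \sigma_{ij}=h_i^{\top}W^{QK}h_j+M_{ij}.$$

With a causal mask, $M_{ij}=-B$ for $j>i$. In all other cases $M_{ij}=0$.

A layer consists of a constant number of heads, followed by a position-wise ReLU network of constant depth and width $O(d)$. Each of these two sublayers adds its output to $h_i$. There are a constant number of layers, and the answer is read from the last position.

The class $\mathsf{TF}[1,L,P]$ has constant $p$, $d=O(\log n)$ and $b(n)=n^{O(1)}$. Replacing the first argument by $L$ allows $p=O(\log n)$. Replacing the last by $0$ forbids pause tokens.

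### 3.4 Logspace Uniform Transformers

A Transformer family is *uniform* if its dimensions and weights can be computed from $1^n$, and $\phi(i,n)$ from $1^n$ and $i$, in space $O(\log n)$. Each equality or inclusion between a Transformer class and a circuit class is asserted both with the two sides uniform and with the two sides non-uniform. All results hold with and without the mask.

## 4 Expressiveness of Transformers with pause tokens

### 4.1 Constant precision Transformers and $\mathsf{AC}^0$

**Theorem 4.1** ([9]). $\mathsf{TF}[1,L,P]=\mathsf{AC}^0$.

We outline the two inclusions here and prove them in Appendix A.1.

**From circuits to Transformers.** Rewrite the circuit with NOR gates and give each wire a token. A pause token uses the start of its wire as its query and the end as its key. It therefore attends to exactly the wires on which its value depends. Attention returns a number $a$ that is 0 if all these wires hold 0, and at least 1 otherwise. Their NOR is $\mathrm{ReLU}(1-a)$.

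**From Transformers to circuits.** Weights and positional encodings are constants, and scalar operations are finite tables. Only long sums remain. Feed the same summands to two accumulators, one clamped to $[0,r]$ and the other to $[0,r+1]$. Their difference becomes 1 when the first overflows, becomes 0 when it falls below zero, and is otherwise unchanged. Carry-lookahead thus computes the whole history of the second from that of the first, in constant depth. We start at $r=0$ and reach the true ceiling in a constant number of steps.

The equivalence implies that pause tokens add power.

**Corollary 4.2.** *For non-uniform families, $\mathsf{TF}[1,L,0]\subsetneq\mathsf{TF}[1,L,P]$. Some language in $\mathsf{TF}[1,L,P]$ even lies outside $\mathsf{TF}[L,L,0]$.*

The proof is a counting argument (Appendix B.1). For uniform families, [9] gives a separation at each fixed depth, using quasi-polynomially many pause tokens. We note that Rossman's clique lower bound [14] gives one with polynomially many, against all constant depths at once (Appendix B.2). No other result here depends on it.

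**Corollary 4.3.** *For uniform families, $\mathsf{TF}[1,L,0]\subsetneq\mathsf{TF}[1,L,P]$.*

### 4.2 Logarithmic precision Transformers and $\mathsf{TC}^0$

**Theorem 4.4** ([9]). $\mathsf{TF}[L,L,P]=\mathsf{TC}^0$.

At this precision, the same attention pattern returns the number of incoming ones times a known constant, so a wire can evaluate a threshold gate. Conversely, a saturating sum is given by a carry-lookahead formula whose inputs are threshold tests. The details are in Appendix A.2.

Together with Corollary 4.2, this gives $\mathsf{TF}[L,L,0]\subsetneq\mathsf{TF}[L,L,P]$ for non-uniform families, the non-uniform case of a question raised in [9].

## 5 Discussion

**What has been removed.** The table compares our proof of Theorem 4.1 with the one in [9], including the results that it imports. We know of no simpler earlier proof for this model.

| Step | Earlier proof [7, 9] | This proof |
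|---|---|---|
| Pause tokens | Argument and gate tokens, with flags for gate types | Wire tokens |
| Attention | Two alternating patterns | One pattern |
| Feedforward networks | Two networks, of depths 3 and 4 | One hidden layer of two units |
| Saturating sums | Ordered automata, counter-freeness, star-free languages, first-order logic | The three-case recurrence (2) |
| Uniform weights and encodings | A lemma of [10] compiling space-bounded functions into circuits | Printed as constants |

**Rounding.** Our constructions do not need attention weights to sum to 1, which after rounding they often fail to do. They use only that the selected positions share a positive weight and that all others have weight zero. No error analysis is required.

## 6 Future directions and limitations

**Dependence on precision.** The circuits of Lemma A.2 have depth $O(4^p)$, which we have not tried to optimise. The lemma uses the even spacing of fixed-point numbers. This is the arithmetic of [9], but the automata argument of [7] also covers floating point.

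**Other separations.** We do not revisit the auxiliary results of [9] about a fixed number of layers. We also do not settle whether pause tokens add power to uniform Transformers of logarithmic precision.

## A Transformer–circuit equivalence

### A.1 Constant precision

**Theorem A.1.** $\mathsf{AC}^0\subseteq\mathsf{TF}[1,L,P]$.

*Proof.* Fix any $p\ge2$. Both $e^{-B}$ and $4^{-p}$ are less than $2^{-p-1}$, so

$$[e^{-B}]_p=0,\qquad [2^{-p}B]_p=[1-4^{-p}]_p=1.\tag{1}$$

**Tokens.** Route each input of the circuit through two NOT gates of its own. Then express all gates by NOR: a NOT is a NOR with one input, an OR is a negated NOR, and an AND is a NOR of negations. The depth is still bounded by a constant $D$. Add a wire from the output gate to a new vertex.

List the wires as $u_1\to v_1,\dots,u_N\to v_N$ with $u_1\le\dots\le u_N$, and assign wire $i$ to position $i$. The first $n$ wires carry $x_1,\dots,x_n$, and the last carries the output. Put

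$$q_i=\begin{cases}v_i&\text{if } i\le n,\\ u_i&\text{if } i>n,\end{cases}\qquad J_i=\{j:v_j=q_i\}.$$

For $i\le n$ we have $J_i=\{i\}$. For $i>n$, wire $i$ carries the NOR of the wires in $J_i$, and these come earlier in the list. In both cases $\emptyset\ne J_i\subseteq\{1,\dots,i\}$.

**Positional encodings.** Let $\beta(v)$ be the $O(\log n)$-bit number of vertex $v$, followed by its bitwise complement. Then $\beta(q)\cdot(\mathbf 1-\beta(v))$ counts the bits in which $q$ and $v$ differ. Position $i$ holds the vector

$$\bigl(y_0,\ g,\ \beta(q_i),\ \mathbf 1-\beta(v_i),\ a_1,y_1,\dots,a_D,y_D\bigr).$$

Here $y_0$ is the token itself: $x_i$ for an input and 0 for a pause. The rest is the positional encoding, in which $g=\mathbb I[i>n]$ and the last $2D$ coordinates are zero. Layer $t$ will write only to $a_t$ and $y_t$, so the residual connections act as assignments.

**Attention.** Each layer has one head, whose $W^{QK}$ is $-B$ times the identity between the two address blocks and zero elsewhere. Thus $h_i^\top W^{QK}h_j$ is a sum of zeros and of one term $-B$ for each bit in which $q_i$ and $v_j$ differ. It is 0 for $j\in J_i$ and saturates to $-B$ otherwise. Adding the mask changes nothing, since $J_i\subseteq\{1,\dots,i\}$.

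By (1), positions outside $J_i$ receive weight 0, and those in $J_i$ receive weight

$$w_i=\bigl[1/\min(|J_i|,B)\bigr]_p\ge2^{-p}.$$

In layer $t$, let $W^V$ send $By_{t-1}$ to coordinate $a_t$. Suppose that $y_{t-1}$ is a bit at every position. Each $j\in J_i$ holding 1 contributes $[w_iB]_p\ge1$, by (1), and every other position contributes 0. So $a_t=0$ at position $i$ if all of $J_i$ hold 0, and $a_t\ge1$ otherwise.

**Feedforward network.** Set

$$y_t=\mathrm{ReLU}(y_0)+\mathrm{ReLU}(g-a_t).$$

At an input position this is $x_i$. At a pause position it is the NOR of the bits $y_{t-1}$ over $J_i$. By induction on $t$, every $y_t$ is a bit, and at position $i$ it is the value of wire $i$ whenever $u_i$ has depth at most $t$. Hence $y_D$ at position $N$ is the output of the circuit.

The width is $O(\log n)$ and $N$ is polynomial. The changes to the circuit are local, and the $i$th wire can be found by counting through its description. Uniform circuits therefore give uniform Transformers. ∎

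*Remark.* Surplus coordinates can be left at zero, and surplus pause tokens can repeat the last wire. The proof also works if $W^V$ is applied after the weighted sum, since that sum is either 0 or at least $2^{-p}$.

For the converse, a circuit will represent a number $z$ from a finite range by the bits $\mathbb I[z=c]$, one for each possible value $c$. Any function of one or two such numbers is then a depth-two *table*:

$$\mathbb I[f(y,z)=c]=\bigvee_{(a,b):\,f(a,b)=c}\mathbb I[y=a]\wedge\mathbb I[z=b].$$

**Lemma A.2.** *For fixed $p$, the left-to-right saturating sum of $m$ elements of $\mathbb F_p$ has uniform constant-depth circuits with $O(m^3)$ wires.*

*Proof.* Measure in units of $2^{-p}$, and put $K=2^pB$. The summands become integers $z_t\in[-K,K]$. Shift the accumulator by $K$, so that its range is $[0,2K]$, and prepend a summand $K$, so that it can start at 0. For each ceiling $r\in\{0,\dots,2K\}$, define

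$$s^r_0=0,\qquad s^r_t=\max\bigl(0,\min(r,\ s^r_{t-1}+z_t)\bigr).$$

The sequence $s^0$ is identically zero, and we want the last term of $s^{2K}$. Since $K$ is constant, it suffices to compute the sequence $s^{r+1}$ from $s^r$ and $z$ in constant depth.

Put $c_t=s^r_{t-1}+z_t$ and $\delta_t=s^{r+1}_t-s^r_t$, so that $\delta_0=0$. Suppose that $\delta_{t-1}\in\{0,1\}$. Just before clamping at step $t$, the two accumulators hold $c_t$ and $c_t+\delta_{t-1}$. Therefore

$$\delta_t=\begin{cases}1&\text{if }c_t>r\quad\text{(each ends at its ceiling)},\\ 0&\text{if }c_t<0\quad\text{(both end at 0)},\\ \delta_{t-1}&\text{otherwise}\quad\text{(neither is clamped)}.\end{cases}\tag{2}$$

By induction, every $\delta_t$ is a bit and (2) always holds. Unrolling it gives the carry-lookahead formula

$$\delta_t=\bigvee_{1\le i\le t}\Bigl(\mathbb I[c_i>r]\wedge\bigwedge_{i<j\le t}\mathbb I[c_j\ge0]\Bigr).$$

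The tests in this formula are tables, and so is $s^{r+1}_t=s^r_t+\delta_t$. The whole circuit is printed by loops over $r,t,i,j$, which gives uniformity and the size bound. ∎

**Theorem A.3.** $\mathsf{TF}[1,L,P]\subseteq\mathsf{AC}^0$.

*Proof.* A forward pass consists of a constant number of stages, each performing polynomially many operations in parallel. Every operation is either a function of at most two scalars (embedding, product, quotient, exponential, ReLU or comparison) or a saturating sum of polynomially many scalars. Use a table for the first kind and Lemma A.2 for the second. Weights, mask entries and positional encodings do not depend on $x$, so they enter as constants. The resulting circuit has constant depth and polynomial size.

For a uniform Transformer, a logspace machine prints this circuit stage by stage, looping over positions and coordinates. Whenever it needs a constant, it runs the logspace machine that defines that constant. ∎

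Theorems A.1 and A.3 together prove Theorem 4.1.

### A.2 Logarithmic precision

**Theorem A.4.** $\mathsf{TC}^0\subseteq\mathsf{TF}[L,L,P]$.

*Proof.* We may assume that each gate tests $k\le\theta$, where $k$ counts the ones among its inputs and $\theta$ is an integer between $-1$ and the fan-in. Indeed, NOT is such a gate, and any threshold gate is such a gate or the negation of one.

Use the tokens and attention scores of Theorem A.1, with $p=O(\log n)$ large enough that $B\ge N+1$. Let $W^V$ send $y_{t-1}$ to $a_t$, without the factor $B$. If $k$ positions of $J_i$ hold 1, then $a_t=kw_i$ exactly, because $w_i\in\mathbb F_p$ and $kw_i\le N$.

At pause position $i$, set $g=(\theta+1)w_i\in\mathbb F_p$, where $\theta$ is the threshold of gate $u_i$. This number is computable in logspace from the circuit. Keep $g=0$ at the inputs. By (1), the number $z=[B\cdot\mathrm{ReLU}(g-a_t)]_p$ is at least 1 at a pause position with $k\le\theta$, and is 0 at every other position. So

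$$y_t=\mathrm{ReLU}(y_0)+1-\mathrm{ReLU}(1-z)$$

preserves the inputs and evaluates the gates. The induction on depth is unchanged. ∎

**Lemma A.5.** *For $p=O(\log n)$, the saturating sum of polynomially many elements of $\mathbb F_p$ is in uniform $\mathsf{TC}^0$.*

*Proof.* Normalise as in Lemma A.2, with summands $z_1,\dots,z_m$ and $s_t=s_t^{2K}$. Now $K$ is polynomial in $n$. Let $A_t=z_{t+1}+\dots+z_m$, an exact sum. Adding $A_t$ to the definition of $s_t$ gives

$$s_t+A_t=\max\bigl(A_t,\ \min(2K+A_t,\ s_{t-1}+A_{t-1})\bigr).$$

Compare both sides with an integer $\theta$ and unroll, using $s_0=A_m=0$:

$$\mathbb I[s_m\ge\theta]=\bigvee_{0\le i\le m}\Bigl(\mathbb I[A_i\ge\theta]\wedge\bigwedge_{i<j\le m}\mathbb I[2K+A_j\ge\theta]\Bigr).$$

Each test on $A_i$ with $i<m$ is one threshold gate. Feed it $c+K$ copies of $\mathbb I[z_t=c]$ for every $t>i$ and every $c$, so that it sees $A_i+K(m-i)$ ones. Finally, $s_m=\theta$ exactly when $s_m\ge\theta$ holds and $s_m\ge\theta+1$ fails. All indices have polynomial range, so the circuit can be printed in logspace. ∎

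**Theorem A.6.** $\mathsf{TF}[L,L,P]\subseteq\mathsf{TC}^0$.

*Proof.* Repeat the proof of Theorem A.3 with Lemma A.5 in place of Lemma A.2. The tables have polynomial size, which settles the non-uniform case.

For uniformity, the table entries must be computable in logspace. This is ordinary arithmetic on $O(\log n)$ bits, except for the correctly rounded exponential $[e^a]_p$. That value is immediate if $a=0$ or $|a|\ge p+1$. Otherwise we must compare $e^a$ with each midpoint $y$ between adjacent elements of $\mathbb F_p$.

We use the rational case of [12, Theorem 5]. For a reduced fraction, put $\operatorname{ht}(r/s)=\ln\max(|r|,|s|)$. If $a\ne0$ and $y$ are rational and $H\ge\max(1,\operatorname{ht}(y),e|a|)$, then

$$|e^a-y|\ge\exp\bigl(-105500\,H\,(\operatorname{ht}(a)+\ln H+1)\bigr).$$

In our setting this bound is $2^{-O(p^2)}$, so the comparison is unchanged when $e^a$ is replaced by its Taylor polynomial of a suitable degree $O(p^2)$. After clearing denominators, we need only iterated sums and products of $p^{O(1)}$ integers of $p^{O(1)}$ bits. These operations are in DLOGTIME-uniform $\mathsf{TC}^0$, and hence in logspace [5]. ∎

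Theorems A.4 and A.6 together prove Theorem 4.4.

## B Separations in expressivity

The proof of Theorem A.3 also applies when $b(n)=0$. Hence $\mathsf{TF}[1,L,0]\subseteq\mathsf{AC}^0=\mathsf{TF}[1,L,P]$, and only strictness remains.

### B.1 Non-uniform Transformers

*Proof of Corollary 4.2.* Fix a binary encoding of Transformers without pause tokens that lists their dimensions, weights and positional encodings. In any family with $p,d=O(\log n)$, the $n$th member has an encoding of length $O((nd+d^2)p)=O(n\log^2n)$. This is less than $n^2$ for all large $n$.

For $n\ge4$, let $k=\lceil2\log_2n\rceil\le n$. There are $2^{2^k}\ge2^{n^2}$ Boolean functions of the first $k$ input bits, but fewer than $2^{n^2}$ encodings of length less than $n^2$. Choose such a function $f_n$ that none of these encodings computes. The language defined by $(f_n)$ lies outside $\mathsf{TF}[L,L,0]$.

On the other hand, $f_n$ has a DNF with at most $2^k<2n^2$ terms. By Theorem A.1, the language is in $\mathsf{TF}[1,L,P]$. ∎

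### B.2 Uniform Transformers

*Proof of Corollary 4.3.* Without pause tokens, a forward pass has $n^2(\log n)^{O(1)}$ operations, each with $O(n)$ arguments. By Lemma A.2, every language in $\mathsf{TF}[1,L,0]$ therefore has constant-depth circuits with $O(n^6)$ wires.

Rossman [14] proved that, for every fixed $k$, constant-depth circuits detecting a $k$-clique in $m$-vertex graphs have size $\omega(m^{k/4})$. With $n=\binom m2$ input bits and $k=48$, this is $\omega(n^6)$. Thus 48-clique is not in $\mathsf{TF}[1,L,0]$. It has a uniform DNF with $\binom m{48}$ terms, so Theorem A.1 places it in uniform $\mathsf{TF}[1,L,P]$. ∎
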